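\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\widehat{\mathbf{H}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bb}{\boldsymbol{\beta}}
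\newcommand{\bt}{\boldsymbol{\Theta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tsls}{\textsf{2SLS}}
\newcommand{\otsls}{\textsf{O2SLS}}
\newcommand{\ofuliv}{\textsf{OFUL-IV}}

\title{Online Two-Stage Least Squares under Endogeneity:\\ An Elementary Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental Variables (IVs) make it possible to learn a linear model whose noise depends on its covariates. For Online Two-Stage Least Squares (\otsls) with $d_x$ covariates, $d_z$ IVs and noise covariance of size $\gamma$, Della Vecchia and Basu bound the identification regret over $T$ rounds by $\bigO(d_xd_z\log^2T)$. They bound the oracle regret by the same quantity plus $\bigO(\gamma\sqrt{d_zT\log T})$. We give a \textit{short, self-contained proof of both bounds}, built from an orthogonal projection, a Gaussian integral and a scalar Chernoff bound. It uses neither matrix concentration nor self-normalised martingales, and needs no lower bound on the covariance of the IVs. One more paragraph sharpens the two terms to $\bigO(d_xd_z\log T)$ and $\bigO(\gamma\sqrt{d_zT})$. Together with the usual confidence radius, the same lemmas give the regret bound of the bandit algorithm \ofuliv.
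\end{abstract}

\section{Introduction}

\begin{example}[Learning the effect of tutoring]\label{ex}
A school models the score of its $t$-th student as $y_t=\beta x_t+\eta_t$, where $x_t$ is the time spent in tutoring. Motivation is unobserved and affects both $x_t$ and $\eta_t$, so least squares is biased. The school therefore offers tutoring vouchers according to coin flips $z_t\in\{-1,1\}$, and estimates $\beta$ by
\[
\beta_t=\frac{\sum_{s\le t}z_sy_s}{\sum_{s\le t}z_sx_s}=\beta+\frac{\sum_{s\le t}z_s\eta_s}{\sum_{s\le t}z_sx_s}.
\]
The last numerator has order $\sqrt t$. If vouchers affect attendance, the denominator has order $t$. The errors thus have order $1/\sqrt t$. Over $T$ students they sum to about $\sqrt T$, and their squares to about $\log T$.
\end{example}

The dependence between $x_t$ and $\eta_t$ is called \textit{endogeneity}, and $z_t$ is an \textit{Instrumental Variable} (IV). In higher dimensions, the ratio above becomes the Two-Stage Least Squares (\tsls) estimator. \citet{db}, hereafter DB, analyse its online version \otsls{} with unbounded noise. Their main result bounds its \textit{identification regret} and its \textit{oracle regret} (their Theorems~3.4 and~3.5).

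Their proof is much longer than Example~\ref{ex} suggests. It measures the error in a random ellipsoidal norm, and controls that norm through the smallest eigenvalue of the IVs' design matrix and the smallest singular value of the first-stage estimate. It then splits the oracle regret into four sums and treats each separately. This leads us to two questions:

1. \textit{Does the calculation of Example~\ref{ex} extend to a proof of the full result?}

2. \textit{How much of it survives under bandit feedback?}

\medskip
\noindent\textbf{Our contributions.}

1. \textit{An elementary analysis of \otsls:} We keep the two stages together. The design matrix of the IVs then enters the second stage through its \emph{inverse}, so it only needs an \emph{upper} bound, which holds deterministically. This gives a Euclidean error of order $1/\sqrt t$. Both regrets become scalar sums weighted by this error, and one inequality bounds both (Section~\ref{sec:otsls}). The complete proof is Appendix~\ref{app:tools} together with Appendices~\ref{app:error} and~\ref{app:main}. It quotes no concentration result beyond Markov's inequality.

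2. \textit{An extension to \ofuliv:} Since our bound on the second-stage design matrix is deterministic, it also applies to adaptively chosen IVs. It yields $\bigO(\sqrt{d_xd_zT\log T})$ regret for the bandit algorithm of DB (Section~\ref{sec:bandit}).

\medskip
\noindent\textbf{Related work: Online and finite-sample IV regression.} \citet{venkatraman} study online IV regression asymptotically, and \citet{ouhamma} bound the oracle regret under exogeneity. \citet{xia} bound the Euclidean error of the just-identified IV estimator at a fixed sample size. \citet{chen} give rates in expectation for stochastic gradient methods with IVs. \citet{zhang} and \citet{zhao} use IVs in other bandit algorithms. We know of no proof of the two regret bounds of \otsls{} other than that of DB.

\medskip
\noindent\textbf{Related work: Tools.} Our ingredients are classical, and our contribution is the reduction to them. Viewing \tsls{} as one weighted least-squares problem is standard in the generalised method of moments \citep{hansen}. The last inequality of Lemma~\ref{lem:error} appears in the proof of DB's Lemma~3.3. Lemma~\ref{lem:gauss} is Gaussian linearisation, which \citet{hsu} apply to fixed-design regression. Lemma~\ref{lem:chernoff} is a simple form of the exponential supermartingale argument behind Bernstein-type inequalities \citep{freedman}. The bandit section follows \citet{abbasi} for the confidence radius and for optimism.

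\medskip
\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\bu\|_{\bA}^2\triangleq\bu^\top\bA\bu$, and $\sigma_{\min}(\bA)\triangleq\min_{\|\bu\|=1}\|\bA\bu\|$. For $\sigma>0$, a random scalar or vector $\bv$ is $\sigma$-sub-Gaussian if $\E e^{\bu^\top\bv}\le e^{\sigma^2\|\bu\|^2/2}$ for all $\bu$. In particular, it is centred. As in DB, $\bigO(\cdot)$ shows the dependence on $d_x,d_z,\gamma,T$ with the other parameters held fixed.

\section{Background: Instrumental variables and relevance}

IVs $\bz_t\in\R^{d_z}$, covariates $\bx_t\in\R^{d_x}$ and outcomes $y_t\in\R$, with $d_x\le d_z$, are related by
\begin{equation}\label{eq:model}
\bx_t=\bt^\top\bz_t+\bep_t,\qquad y_t=\bb^\top\bx_t+\eta_t,
\end{equation}
where $\bt$ and $\bb$ are unknown. Stacking the first $t$ samples as rows gives $\bZ_t$, $\bX_t$, $\by_t$ and $\be_t$.

\begin{assumption}\label{ass}
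The triples $(\bz_t,\bep_t,\eta_t)$ are i.i.d.\ and satisfy the following.
\begin{enumerate}
\item \textbf{Exogenous IVs.} $\bz_t$ is independent of $\eta_t$.
\item \textbf{Sub-Gaussian noise.} $\eta_t$ is $\sigma_\eta$-sub-Gaussian, and each coordinate of $\bep_t$ is $\sigma_\epsilon$-sub-Gaussian. These variables may depend on one another arbitrarily. We set $\gamma\triangleq\|\E[\eta_t\bep_t]\|$.
\item \textbf{Boundedness.} $\|\bz_t\|\le L_z$ and $\|\bt\|\le L_\Theta$.
\end{enumerate}
\end{assumption}

DB quantify the \textit{relevance} of the IVs, for a constant $\mathfrak r>0$, by
\begin{equation}\label{eq:rel}
\sigma_{\min}(\bZ_t^\top\bX_t)\ge\mathfrak r\,t,
\end{equation}
and assume this for every $t\ge1$ (their Appendix~B.1). Since $\bZ_t^\top\bX_t$ has rank at most $t$, the condition cannot hold when $t<d_x$. We therefore prove a statement that contains theirs and does not assume it. Call round $t+1$ \textit{relevant} if \eqref{eq:rel} holds at time $t\ge1$. We bound the regret incurred on the relevant rounds.

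Under the hypothesis of DB, every round after the first is relevant. Under the weaker hypothesis $\sigma_{\min}(\E[\bz_1\bx_1^\top])>\mathfrak r$, the law of large numbers shows that almost surely all but finitely many rounds are relevant.

\section{\otsls: Regret from the Euclidean error}\label{sec:otsls}

Fix $\lambda>0$ and an initial vector $\bb_0$. Let
\[
\bG_t\triangleq\lambda\I+\bZ_t^\top\bZ_t,\qquad
\widehat\bt_t\triangleq\bG_t^{-1}\bZ_t^\top\bX_t,\qquad
\bH_t\triangleq\widehat\bt_t^\top\bG_t\widehat\bt_t .
\]
In round $t+1$, \otsls{} predicts $\bb_t^\top\bx_{t+1}$, where
\begin{equation}\label{eq:est}
\bb_t\triangleq\bH_t^{-1}\widehat\bt_t^\top\bZ_t^\top\by_t .
\end{equation}
If $\bH_t$ is singular, we set $\bb_t\triangleq\bb_0$.

\begin{remark}[The estimator]
Equation~\eqref{eq:est} is the estimator that DB analyse (see Step~1 in the proof of their Lemma~3.3). Their main text also displays a recursion that reuses earlier fitted covariates. That recursion defines a different estimator, which neither their proof nor ours treats.
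\end{remark}

\subsection{Two regrets: Identification and oracle}

Let $\cT$ be the set of relevant rounds in $\{2,\dots,T\}$. The identification and oracle regrets are
\[
\widetilde R_T\triangleq\sum_{t\in\cT}\big(\bx_t^\top\bb_{t-1}-\bx_t^\top\bb\big)^2,\qquad
\overline R_T\triangleq\sum_{t\in\cT}\Big[(y_t-\bx_t^\top\bb_{t-1})^2-(y_t-\bx_t^\top\bb)^2\Big].
\]
Round~1 uses the arbitrary vector $\bb_0$, so a bound that includes it must depend on $\bb_0-\bb$. We add this round after Theorem~\ref{thm:oracle}.

\subsection{Theoretical analysis}

\textbf{Estimation error.} The matrix form of Example~\ref{ex} is a deterministic statement.

\begin{lemma}[Error on a relevant round]\label{lem:error}
Let $\kappa\triangleq2(\lambda+L_z^2)/\mathfrak r^2$ and $\bv_t\triangleq\bG_t^{-1/2}\bZ_t^\top\be_t$. If \eqref{eq:rel} holds at time $t\ge1$, then $\bH_t\succeq\frac{t+1}{\kappa}\I$ and
\[
\frac{t+1}{\kappa}\|\bb_t-\bb\|^2\le\|\bb_t-\bb\|_{\bH_t}^2\le\|\bv_t\|^2 .
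\]
\end{lemma}

The vector $\bv_t$ does not involve the covariates, so endogeneity plays no part in bounding it.

\medskip
\noindent\textbf{Regret bounds.} Fix $T>1$ and $\delta\in(0,1)$, and set
\[
\ell\triangleq\log\frac3\delta,\qquad
\Lambda\triangleq\log(eT)+\ell,\qquad
K^2\triangleq8(L_\Theta^2L_z^2+d_x\sigma_\epsilon^2),\qquad
\rho^2\triangleq4\kappa\sigma_\eta^2(d_z+\Lambda).
\]
Here $K$ is the scale of a covariate, and $\rho/\sqrt t$ will bound the estimation error in round $t$.

\begin{theorem}[Identification regret]\label{thm:id}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
\widetilde R_T\le2\rho^2K^2\Lambda=\bigO\big(d_x(d_z+\log T)\log T\big).
\]
\end{theorem}

\begin{theorem}[Oracle regret]\label{thm:oracle}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the bound of Theorem~\ref{thm:id} holds together with
\[
\overline R_T\le\widetilde R_T
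+\underbrace{8\sigma_\eta K\rho\sqrt{\ell\Lambda}}_{\substack{\text{Fluctuation}\\ \bigO(\sqrt{d_x(d_z+\log T)\log T})}}
+\underbrace{4\gamma\rho\sqrt T}_{\substack{\text{Endogeneity}\\ \bigO(\gamma\sqrt{(d_z+\log T)T})}}.
\]
Both bounds also hold with round~$1$ added to $\cT$, if $\rho$ is replaced by $\max\{\rho,\|\bb_0-\bb\|\}$.
\end{theorem}

Under the relevance hypothesis of DB, the last sentence covers all of $t=1,\dots,T$. Since $d_z+\log T=\bigO(d_z\log T)$, we obtain their bounds
\[
\widetilde R_T=\bigO(d_xd_z\log^2T),\qquad
\overline R_T=\bigO\big(d_xd_z\log^2T+\gamma\sqrt{d_zT\log T}\big).
\]
The $\log T$ inside $\rho$ comes from a union bound, and convexity removes it.

\begin{proposition}[Removing a logarithm]\label{prop:sharp}
Theorems~\ref{thm:id} and~\ref{thm:oracle} remain true with $\rho^2=4\kappa\sigma_\eta^2(d_z+\log(9/\delta))$. Hence $\widetilde R_T=\bigO(d_xd_z\log T)$ and $\overline R_T=\bigO(d_xd_z\log T+\gamma\sqrt{d_zT})$.
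\end{proposition}

The proofs are in Appendix~\ref{app:otsls}.

\medskip
\noindent\textbf{Discussion.}
1. \textit{What the proof avoids.} DB control $\lambda_{\min}(\bG_t)$ by matrix concentration, Weyl's inequality and a burn-in time, which requires $\E[\bz_1\bz_1^\top]\succ0$. Lemma~\ref{lem:error} removes this step and its hypothesis, as well as the separate bound on $\sigma_{\min}(\widehat\bt_t)$. Conditioning on the IVs replaces the vector self-normalised inequality. The inequality $2pq\le p^2+q^2$ replaces the moment computations for products of dependent noises. Finally, we never split $\eta_t\bx_t$ into its two stages. One use of Lemma~\ref{lem:chernoff} handles the three terms that DB bound by a scalar self-normalised inequality, a Bernstein inequality and a bias lemma.

2. \textit{Term-by-term comparison.} Up to $\log\log$ factors, DB bound $\overline R_T-\widetilde R_T$ by
\[
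\sqrt{\mathfrak b_{T-1}(\delta)}\Big(C_1\sqrt{f(T)}+C_2\sqrt{2d_xf(T)}+C_3\sqrt{d_x}+C_4\gamma\sqrt T\Big).
\]
Here the $C_i$ do not depend on $d_x,d_z,T$, their function $f$ satisfies $f(T)\ge2\log(eT)/L_z^2$, and their appendix defines
\begin{equation}\label{eq:radius}
\mathfrak b_t(\delta)\triangleq2d_z\sigma_\eta^2\log\frac{1+tL_z^2/(\lambda d_z)}{\delta}.
\end{equation}
Bernoulli's inequality gives $\mathfrak b_{T-1}(\delta)\ge2\sigma_\eta^2\big(d_z\log(1/\delta)+\min\{1,L_z^2/\lambda\}\log T\big)$. So $\rho^2\le C\,\mathfrak b_{T-1}(\delta)$, with $C$ independent of $d_x,d_z,T$ and uniform over $\delta\le1/2$. Moreover, $K\le\sqrt8(L_\Theta L_z+\sigma_\epsilon\sqrt{d_x})$ and $\sqrt{\ell\Lambda}\le\sqrt{\ell\log(eT)}+\ell$. Thus Theorem~\ref{thm:oracle} implies their bound, with no $\log\log$ factor.

3. \textit{Explicit constants.} The theorems in DB's main text leave the constants unspecified. The values in their appendix have $\mathfrak r$ in the numerator, and we do not reproduce them. They cannot be right as printed: \eqref{eq:rel} persists as $\mathfrak r\downarrow0$, while the printed bound on $\widetilde R_T$ tends to zero. In our bounds, $\mathfrak r$ is in the denominator of $\kappa$.

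\section{Linear bandits with endogeneity: The same lemmas for \ofuliv}\label{sec:bandit}

In round $t$, an agent sees a covariate $\bx_{t,a}$ for each arm $a$ and plays an arm $A_t$. It then observes the IV $\bz_t$ and the reward $y_t$, which obey \eqref{eq:model} with $\bx_t\triangleq\bx_{t,A_t}$. When $\bH_{t-1}$ is invertible, the algorithm \ofuliv{} of DB plays an arm maximising $\bb_{t-1}^\top\bx_{t,a}+w_t(\bx_{t,a})$, where
\[
w_t(\bx)\triangleq\sqrt{\mathfrak b'_{t-1}(\delta)}\,\|\bx\|_{\bH_{t-1}^{-1}},\qquad
\mathfrak b'_t(\delta)\triangleq2\sigma_\eta^2\log\frac{\det(\bG_t/\lambda)^{1/2}}{\delta}.
\]
Its regret on the relevant rounds is $R_T\triangleq\sum_{t\in\cT}\max_a\bb^\top(\bx_{t,a}-\bx_t)$. The proof of DB's Theorem~4.2 applies the regression assumptions to the played sequence. A conditional version suffices.

\begin{theorem}[Regret of \ofuliv]\label{thm:bandit}
Let the played triples $(\bz_t,\bep_t,\eta_t)$ be adapted to a filtration $(\cF_t)$, with $\|\bz_t\|\le L_z$ and $\|\bt\|\le L_\Theta$. Suppose that $\eta_t$ is $\sigma_\eta$-sub-Gaussian given $\cF_{t-1}$ and $\bz_t$, and that each coordinate of $\bep_t$ is $\sigma_\epsilon$-sub-Gaussian given $\cF_{t-1}$. Then, with probability at least $1-2\delta$,
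\[
R_T\le2K\sqrt{\kappa\,\mathfrak b_{T-1}(\delta)\big(8T+2\sqrt T\log(1/\delta)\big)}=\bigO\big(\sqrt{d_xd_zT\log T}\big).
\]
\end{theorem}

This improves the rate $\bigO(\sqrt{d_xd_zT}\log T)$ of DB by a factor $\sqrt{\log T}$. In both analyses, the noise conditions on the played sequence are a real restriction, because the arm is chosen after the covariates are seen. The proof is in Appendix~\ref{app:bandit}.

\section{Conclusion and future works}

Relevance and bounded IVs make $\bH_t$ grow linearly, with no probabilistic argument. The two regrets of \otsls{} then reduce to the sums $\sum_t1/t$ and $\sum_t1/\sqrt t$, as in the scalar case. Endogeneity enters the proof once, through the mean of $\eta_t\bx_t$. We do not quantify the cost of rounds on which relevance fails. It would be useful to do so for weak instruments, and to treat bandits in which the choice of arm makes the played IV endogenous.

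\appendix

\section{Useful results: Two exponential inequalities}\label{app:tools}

\begin{lemma}[Gaussian linearisation]\label{lem:gauss}
If $\bv\in\R^d$ is $\sigma$-sub-Gaussian, then $\E e^{\|\bv\|^2/(4\sigma^2)}\le2^{d/2}$.
\end{lemma}

\begin{proof}
Let $\bg\sim\mathcal N(0,\I_d)$ be independent of $\bv$. Integrating in the two possible orders gives
\[
\E e^{\|\bv\|^2/(4\sigma^2)}=\E e^{\bg^\top\bv/(\sqrt2\sigma)}\le\E e^{\|\bg\|^2/4}=2^{d/2}.\qedhere
\]
\end{proof}

For a filtration $(\cF_t)$, write $\E_{t-1}$ for the expectation given $\cF_{t-1}$.

\begin{lemma}[Weighted sums]\label{lem:chernoff}
Let $\xi_t$ be $\cF_t$-measurable with $\E_{t-1}e^{|\xi_t|}\le2$, and let $c_t\in[0,1]$ be $\cF_{t-1}$-measurable. For any $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
\sum_{t=1}^Tc_t\xi_t\le\sum_{t=1}^T\big(c_t\E_{t-1}\xi_t+c_t^2\big)+\ell\le2\sum_{t=1}^Tc_t+\ell .
\]
\end{lemma}

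\begin{proof}
For $c\in[0,1]$, the exponential series gives $e^{c\xi}\le1+c\xi+c^2(e^{|\xi|}-1)$. Hence $\E_{t-1}e^{c_t\xi_t}\le1+m_t\le e^{m_t}$, where $m_t\triangleq c_t\E_{t-1}\xi_t+c_t^2$. By the tower property, $\E\exp\sum_t(c_t\xi_t-m_t)\le1$, and Markov's inequality gives the first bound. The second follows from $c_t^2\le c_t$ and $\E_{t-1}\xi_t\le\E_{t-1}e^{|\xi_t|}-1\le1$.
\end{proof}

\section{Regret analysis of \otsls}\label{app:otsls}

\subsection{The error as a projection}\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $\bA\triangleq\bG_t^{-1/2}\bZ_t^\top\bX_t$, so that $\bH_t=\bA^\top\bA$. Since $\bG_t\preceq t(\lambda+L_z^2)\I$, condition~\eqref{eq:rel} gives
\[
\bH_t\succeq\frac{\mathfrak r^2t^2}{t(\lambda+L_z^2)}\,\I=\frac{2t}{\kappa}\,\I\succeq\frac{t+1}{\kappa}\,\I .
\]
Substituting $\by_t=\bX_t\bb+\be_t$ in \eqref{eq:est} gives $\bb_t-\bb=(\bA^\top\bA)^{-1}\bA^\top\bv_t$. So $\bA(\bb_t-\bb)$ is the orthogonal projection of $\bv_t$ onto the range of $\bA$, and $\|\bb_t-\bb\|_{\bH_t}=\|\bA(\bb_t-\bb)\|\le\|\bv_t\|$.
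\end{proof}

\subsection{Upper bounding the identification and oracle regrets}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:id} and~\ref{thm:oracle}]
Let $\cF_t$ be generated by the first $t$ triples. Put $\bD_t\triangleq\bb_{t-1}-\bb$ for $t\in\cT$, and $\bD_t\triangleq0$ otherwise. Whether round $t$ is relevant is decided by the earlier rounds, so $\bD_t$ is $\cF_{t-1}$-measurable. Expanding the squares, with all sums over $1\le t\le T$,
\[
\widetilde R_T=\sum_t(\bD_t^\top\bx_t)^2,\qquad
\overline R_T-\widetilde R_T=-2\sum_t\eta_t\bD_t^\top\bx_t .
\]

\noindent\textbf{Step 1: Exponential moments.} We claim that
\begin{equation}\label{eq:moments}
\E e^{\|\bv_t\|^2/(4\sigma_\eta^2)}\le2^{d_z/2},\qquad
\E e^{\|\bx_t\|^2/K^2}\le2,\qquad
\E e^{|\eta_t|\|\bx_t\|/(2\sigma_\eta K)}\le2 .
\end{equation}
Given $\bZ_t$, the coordinates of $\be_t$ are independent and $\sigma_\eta$-sub-Gaussian. Also $\|\bZ_t\bG_t^{-1/2}\|\le1$. So $\bv_t$ is $\sigma_\eta$-sub-Gaussian, and Lemma~\ref{lem:gauss} gives the first bound. Next,
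\[
\frac{\|\bx_t\|^2}{K^2}\le\frac{2L_\Theta^2L_z^2+2\|\bep_t\|^2}{K^2}\le\frac14+\frac1{d_x}\sum_{i=1}^{d_x}\frac{\epsilon_{t,i}^2}{4\sigma_\epsilon^2}.
\]
Convexity and Lemma~\ref{lem:gauss} with $d=1$ bound the second expectation by $e^{1/4}\sqrt2<2$. Finally, apply $e^{pq}\le(e^{p^2}+e^{q^2})/2$ with $p=|\eta_t|/(2\sigma_\eta)$ and $q=\|\bx_t\|/K$. This bounds the third by $(\sqrt2+2)/2<2$. By independence, the last two bounds also hold given $\cF_{t-1}$.

\medskip
\noindent\textbf{Step 2: Estimation error.} By \eqref{eq:moments} and Markov's inequality, $\|\bv_t\|^2>4\sigma_\eta^2(d_z+\Lambda)$ has probability at most $e^{-\Lambda}\le\delta/(3T)$. By a union bound and Lemma~\ref{lem:error}, with probability at least $1-\delta/3$, we have $\|\bD_t\|\le\rho/\sqrt t$ for all $t\le T$. If round~1 is added to $\cT$, the case $t=1$ holds by the choice of $\rho$.

Define the $\cF_{t-1}$-measurable variables $a_t\triangleq\min\{1,\|\bD_t\|/\rho\}$ and $\bu_t\triangleq\bD_t/\|\bD_t\|$, with $\bu_t\triangleq0$ if $\bD_t=0$. On the event above,
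\begin{equation}\label{eq:good}
\bD_t=\rho a_t\bu_t\ \text{ for all }t\le T,\qquad
\sum_ta_t^2\le\log(eT),\qquad
\sum_ta_t\le2\sqrt T .
\end{equation}
We now apply Lemma~\ref{lem:chernoff} twice, and intersect the resulting events with \eqref{eq:good}. In both cases, the moment hypothesis follows from Step~1 and $\|\bu_t\|\le1$.

\medskip
\noindent\textbf{Step 3: Identification regret.} Take $\xi_t=(\bu_t^\top\bx_t)^2/K^2$ and $c_t=a_t^2$. Then
\[
\widetilde R_T=\rho^2K^2\sum_ta_t^2\xi_t\le\rho^2K^2\big(2\log(eT)+\ell\big)\le2\rho^2K^2\Lambda .
\]

\noindent\textbf{Step 4: Oracle regret.} Take $\xi_t=-\eta_t\bu_t^\top\bx_t/(2\sigma_\eta K)$ and $c_t=\theta a_t$, where $\theta\triangleq\sqrt{\ell/\Lambda}\le1$. Exogeneity of the IVs gives $\E_{t-1}[\eta_t\bx_t]=\E[\eta_t\bep_t]$, so $\E_{t-1}\xi_t\le\gamma/(2\sigma_\eta K)$. Dividing the first bound of Lemma~\ref{lem:chernoff} by $\theta$,
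\begin{align*}
\overline R_T-\widetilde R_T=4\sigma_\eta K\rho\sum_ta_t\xi_t
&\le2\gamma\rho\sum_ta_t+4\sigma_\eta K\rho\Big(\theta\sum_ta_t^2+\frac\ell\theta\Big)\\
&\le4\gamma\rho\sqrt T+8\sigma_\eta K\rho\sqrt{\ell\Lambda}.
\end{align*}
Each of Steps~2, 3 and~4 fails with probability at most $\delta/3$, which completes the proof.
\end{proof}

\subsection{Removing a logarithm}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
It suffices to show that \eqref{eq:good} still has probability at least $1-\delta/3$. Let $B\triangleq d_z+\log(9/\delta)$ and $U_t\triangleq t\|\bD_t\|^2/\rho^2$, so that $U_1\le1$. For $t\ge2$, Lemma~\ref{lem:error} gives $BU_t\le\|\bv_{t-1}\|^2/(4\sigma_\eta^2)$. Hence $\E e^{B(U_t-1)}\le\delta/9$ by \eqref{eq:moments}.

By convexity, any fixed weighted average of $U_2,\dots,U_T$ satisfies the same bound, and so exceeds $1$ with probability at most $\delta/9$. Also, $\sum_{t=2}^T\mathbb P(U_t>t)\le\frac\delta9\sum_{t\ge2}e^{-B(t-1)}\le\frac\delta9$. Thus, with probability at least $1-\delta/3$,
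\[
U_t\le t\ \text{ for all }t\le T,\qquad
\sum_t\frac{U_t}{t}\le\sum_t\frac1t,\qquad
\sum_t\frac{U_t}{\sqrt t}\le\sum_t\frac1{\sqrt t}.
\]
The first statement gives $\bD_t=\rho a_t\bu_t$ and $a_t^2=U_t/t$. The other two give the rest of \eqref{eq:good}, because $a_t\le(1+U_t)/(2\sqrt t)$.
\end{proof}

\section{Regret analysis of \ofuliv}\label{app:bandit}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
\textbf{Step 1: Confidence radius.} We recall the argument of \citet{abbasi}. For each $\bg\in\R^{d_z}$, the process $\exp(\bg^\top\bZ_t^\top\be_t/\sigma_\eta-\|\bZ_t\bg\|^2/2)$ is a supermartingale starting at $1$. So is its average over $\bg\sim\mathcal N(0,\I/\lambda)$, which equals
\[
\det(\bG_t/\lambda)^{-1/2}\exp\big(\|\bv_t\|^2/(2\sigma_\eta^2)\big).
\]
By Ville's inequality, a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$. Outside this event, $\|\bv_t\|^2\le\mathfrak b'_t(\delta)$ for all $t$. The inequality of arithmetic and geometric means gives $\det(\bG_t/\lambda)\le(1+tL_z^2/(\lambda d_z))^{d_z}$. By \eqref{eq:radius}, $\mathfrak b'_t(\delta)\le\mathfrak b_{T-1}(\delta)$ for $t<T$.

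\medskip
\noindent\textbf{Step 2: Optimism.} For $t\in\cT$, Lemma~\ref{lem:error} and Cauchy--Schwarz now give $|(\bb_{t-1}-\bb)^\top\bx|\le w_t(\bx)$ for every $\bx$. By the choice of $A_t$, every arm $a$ satisfies
\[
\bb^\top\bx_{t,a}\le\bb_{t-1}^\top\bx_{t,a}+w_t(\bx_{t,a})\le\bb_{t-1}^\top\bx_t+w_t(\bx_t)\le\bb^\top\bx_t+2w_t(\bx_t).
\]
Since $\bH_{t-1}\succeq(t/\kappa)\I$, we get $R_T\le2\sqrt{\kappa\,\mathfrak b_{T-1}(\delta)}\sum_{t=1}^T\|\bx_t\|/\sqrt t$.

\medskip
\noindent\textbf{Step 3: Summing the widths.} The proof of the second bound in \eqref{eq:moments} applies conditionally on $\cF_{t-1}$. Use Cauchy--Schwarz, and then Lemma~\ref{lem:chernoff} with $\xi_t=\|\bx_t\|^2/K^2$ and $c_t=1/\sqrt t$. With probability at least $1-\delta$,
\[
\Big(\sum_{t=1}^T\frac{\|\bx_t\|}{\sqrt t}\Big)^2\le2\sqrt T\sum_{t=1}^T\frac{\|\bx_t\|^2}{\sqrt t}\le2\sqrt T\,K^2\big(4\sqrt T+\log(1/\delta)\big).
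\]
Substituting this in Step~2 proves the theorem.
\end{proof}

\end{document}
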